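\documentclass[12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{enumerate}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fF}{\mathfrak{F}}
\newcommand{\fG}{\mathfrak{G}}
\newcommand{\fH}{\mathfrak{H}}
\newcommand{\disc}{\mathrm{disc}}
\newcommand{\Zr}{\overline{Z}_{n-1}^{\delta,r}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\begin{document}

\title{A short proof of the reduction principle for multiple stopping with random waiting times}
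\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the multiple stopping model of Christensen, Irle and J\"urgens, consecutive exercises are separated by random waiting times, and each exercise time is a stopping time of a filtration that depends on the earlier ones. We show that the same strategies are described by fixed filtrations. This gives a short proof of their reduction to an ordinary stopping problem under the original assumptions: finitely many rights, and a non-negative, right-continuous reward process with integrable supremum. For general waiting times their theorem requires the first exercise time to have countable range. The proof given here also removes this restriction.
\end{abstract}

\section{Introduction}

The purpose of this note is to simplify the basic reduction theorem for optimal multiple stopping with random waiting times. The holder of $n$ exercise rights, for instance in a swing option, receives $Y(t)$ for using a right at time $t$. After the $i$-th exercise she is blocked for a random time $\delta_i$, so she has to
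\[
 \text{maximize } \E\bigl(Y(\tau_1)+\dots+Y(\tau_n)\bigr)
 \quad\text{subject to } \tau_i+\delta_i\le\tau_{i+1}\text{ for } i<n.
\]
For constant waiting times this problem is reduced to ordinary stopping problems in \cite{CT} and \cite{CD}; see \cite{KQR} for general rewards depending on several stopping times, and \cite{BSZ} for random refraction periods in discrete time. The continuous time model with arbitrary random $\delta_i$ is due to Christensen, Irle and J\"urgens. Their main result \cite[Theorem 3.5]{CIJ} identifies the value with that of a single stopping problem, whose reward is $Y$ plus the value of the remaining rights. Unless the $\delta_i$ are stopping times of the underlying filtration, it does so for the problem in which $\tau_1$ takes only countably many values. Later papers exploit additional structure: independent exponential waiting times for a Markov process in \cite{CL}, L\'evy models in \cite{LYZ}, and waiting times determined by the exercised volume in \cite{RVB}. We know of no other proof in the generality of \cite{CIJ}.

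What makes that proof long is the flow of information. The holder observes the end $\tau_i+\delta_i$ of each waiting period, so every change of $\tau_i$ changes the filtrations of all later exercises. Whenever strategies are shifted, localized or pasted, these filtrations must be compared in a new induction. This is the content of Proposition 2.1, Lemmas 2.2 and 3.1 and the appendix of \cite{CIJ}.

No such comparison is needed. By the time the holder may use her $i$-th right, she knows $\delta_1,\dots,\delta_{i-1}$. For the choice of $\tau_i$, she might as well have been told these values at time $0$. We prove this in Section \ref{sec:model}. It adapts the fact that the progressive and the initial enlargement of a filtration by a random time agree after that time, see Kchia, Larsson and Protter \cite[Lemmas 2, 3, 6 and 7]{KLP}. The point here is to enlarge by $\delta_j$ rather than by $\tau_j+\delta_j$, which eliminates the strategy from the filtration. An initial enlargement by all waiting times at once appears as a relaxation in the house-selling example of \cite[Section 4.1]{CIJ}. Adding one waiting time per exercise gives an exact description instead.

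In Section \ref{sec:reduction} the theorem then follows by arguments familiar from ordinary optimal stopping. We take the construction of the right-continuous modification from \cite{CIJ}, where \cite{CD} is cited for comparison, and we paste and localize as in \cite[Propositions 1.1 and 1.2]{KQR}. The restriction on the range of $\tau_1$ disappears in the last step, where we round $\tau_1$ up to a grid and delay all other exercises by the mesh size. No result of the papers cited so far is used in the proofs.

\section{The model and its strategies}\label{sec:model}

Let $(\Omega,\cF,\mathbb P)$ carry a filtration $\fF=(\cF_t)_{t\ge0}$ satisfying the usual conditions, and let $Y$ be a non-negative, right-continuous, $\fF$-adapted process with
\begin{equation}\label{eq:int}
 \E\Bigl(\sup_{t\ge0}Y(t)\Bigr)<\infty .
\end{equation}
Stopping times may be infinite; we set $Y(\infty)=\limsup_{t\to\infty}Y(t)$ and $\cF_\infty=\bigvee_t\cF_t$. The set of $\fF$-stopping times is $\cS$, and $\cS_\sigma=\{\tau\in\cS;\ \tau\ge\sigma\}$. Let $n\ge2$ and let $\delta=(\delta_1,\dots,\delta_{n-1})$ consist of non-negative, a.s.\ finite random variables. They may depend on each other and on $\fF$ in any way.

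Besides elementary properties of stopping times and conditional expectations, the proof of the theorem uses three textbook facts.
\begin{enumerate}[(A)]
\item For a filtration $(\cA_t)$ and $\theta:\Omega\to[0,\infty]$ the following are equivalent: $\theta$ is a stopping time of $(\cA_{t+})$; $\{\theta<t\}\in\cA_t$ for all $t$; $\theta\wedge t$ is $\cA_t$-measurable for all $t$. See \cite[Section 1.2]{KS}.
\item If a family $(X_\pi)$ of non-negative random variables is closed under pairwise maxima, then some sequence in it increases a.s.\ to $\esssup_\pi X_\pi$, see \cite[Lemma 1.3]{PS}. Hence, by monotone convergence, $\E(\esssup_\pi X_\pi\mid\cB)=\esssup_\pi\E(X_\pi\mid\cB)$ for every $\sigma$-algebra $\cB\subseteq\cF$.
\item An $\fF$-supermartingale whose expectation is right-continuous in $t$ has a right-continuous modification, which is again an $\fF$-supermartingale, see \cite[Theorem 1.3.13]{KS}.
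\end{enumerate}

\subsection{Exercise strategies and fixed filtrations}

For random times $\rho_1,\dots,\rho_i$, let $\fF^{\rho_1,\dots,\rho_i}$ be the smallest right-continuous enlargement of $\fF$ in which all of them are stopping times. By minimality, adjoining the times one after another gives the same filtration. The strategies of \cite{CIJ} are the following.

\begin{definition}\label{def:strategy}
A vector $(\tau_1,\dots,\tau_n)$ of $[0,\infty]$-valued times is a \emph{strategy} if
\begin{equation}\label{eq:wait}
 \tau_i+\delta_i\le\tau_{i+1}\qquad\text{for } i<n,
\end{equation}
$\tau_1\in\cS$, and $\tau_i$ is a stopping time of $\fF^{\tau_1+\delta_1,\dots,\tau_{i-1}+\delta_{i-1}}$ for $i=2,\dots,n$. For $\sigma\in\cS$, the strategies with $\tau_1\ge\sigma$ form the set $\cS^n_\sigma(\delta,\fF)$. Those among them for which $\tau_1$ has countable range form $\cS^n_\sigma(\delta,\fF)_\disc$.
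\end{definition}

We compare this with filtrations that do not involve the strategy. For $i=1,\dots,n$ put
\[
 \cH^i_t=\cF_t\vee\sigma(\delta_1,\dots,\delta_{i-1}),\qquad \fH^i=(\cH^i_{t+})_{t\ge0}.
\]

\begin{proposition}\label{prop:fixed}
A vector $(\tau_1,\dots,\tau_n)$ satisfying \eqref{eq:wait} is a strategy if and only if $\tau_i$ is an $\fH^i$-stopping time for every $i$.
\end{proposition}

\begin{proof}
Put $\rho_j=\tau_j+\delta_j$ and $\cG^i_t=\cF_t\vee\sigma(\rho_1\wedge t,\dots,\rho_{i-1}\wedge t)$. By (A), the filtration $\fG^i=(\cG^i_{t+})_{t\ge0}$ equals $\fF^{\rho_1,\dots,\rho_{i-1}}$. Also $\fG^1=\fH^1=\fF$. By induction it therefore suffices to show for $i\ge2$: if each $\tau_j$ with $j<i$ is a stopping time of both $\fG^j$ and $\fH^j$, then $\tau_i$ is a stopping time of both or of neither of $\fG^i$ and $\fH^i$.

Fix $t\ge 0$ and let $D=\{\rho_{i-1}<t\}\in\cG^i_t$. For $j<i$, the variable $\tau_j\wedge t$ is measurable for both $\cG^i_t$ and $\cH^i_t$ by (A). Moreover, since $\tau_j\le\rho_j\le\rho_{i-1}$,
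\[
 \rho_j\wedge t=\bigl((\tau_j\wedge t)+\delta_j\bigr)\wedge t\quad\text{on }\Omega,
 \qquad
 \delta_j=(\rho_j\wedge t)-(\tau_j\wedge t)\quad\text{on }D.
\]
The first identity gives $\cG^i_t\subseteq\cH^i_t$. By the second, the $\sigma$-algebra $\{B;\ B\cap D\in\cG^i_t\}$ contains $\sigma(\delta_j)$ for all $j<i$. It also contains $\cF_t$, and hence $\cH^i_t$. So $\cG^i_t$ and $\cH^i_t$ contain the same subsets of $D$. As $\{\tau_i<t\}\subseteq D$, the claim follows from (A).
\end{proof}

For $\tau\in\cS$ let $\cC(\tau)$ be the set of \emph{continuations} of $\tau$, that is, of all $\pi=(\tau_2,\dots,\tau_n)$ such that $(\tau,\pi)$ is a strategy. It always contains $(\infty,\dots,\infty)$. By Proposition \ref{prop:fixed}, it depends on $\tau$ only through the inequality $\tau+\delta_1\le\tau_2$. We write $\pi+c=(\tau_2+c,\dots,\tau_n+c)$.

\begin{lemma}\label{lem:ops}
Let $\tau,\tau'\in\cS$ and $\pi,\pi'\in\cC(\tau)$, and put $\rho=\tau+\delta_1$.
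\begin{enumerate}[(i)]
\item Let $c\ge0$ be a constant. If $\tau'+\delta_1\le\tau_2+c$, in particular if $\tau'\le\tau+c$, then $\pi+c\in\cC(\tau')$.
\item If $A\in\cF^\rho_\rho$, in particular if $A\in\cF_\tau$, then the vector equal to $\pi$ on $A$ and to $\pi'$ on $A^c$ belongs to $\cC(\tau)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In both cases \eqref{eq:wait} is clear, so we only have to check that the component with index $i\ge2$ is an $\fH^i$-stopping time. In (i) it is such a stopping time plus a constant. In (ii), $\rho$ is an $\fH^i$-stopping time, so $\fF^\rho\subseteq\fH^i$. Since $\rho\le\tau_i$,
\[
 A\cap\{\tau_i\le t\}=\bigl(A\cap\{\rho\le t\}\bigr)\cap\{\tau_i\le t\}\in\cH^i_{t+},
\]
and the same holds for $A^c\cap\{\tau_i'\le t\}$.
\end{proof}

\begin{remark}
Proposition \ref{prop:fixed} also shows that the componentwise maximum of two strategies is a strategy. This corrects \cite[Remark 2.3]{CIJ}: the obstruction described there cannot occur for times satisfying \eqref{eq:wait}.
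\end{remark}

\subsection{The value functions}

\begin{definition}\label{def:value}
The \emph{value} at $\sigma\in\cS$ is
\[
 Z_n^{\delta,\fF}(\sigma)=\esssup_{(\tau_1,\dots,\tau_n)\in\cS^n_\sigma(\delta,\fF)}
 \E\Bigl(\sum_{i=1}^nY(\tau_i)\Bigm|\cF_\sigma\Bigr).
\]
The same essential supremum over $\cS^n_\sigma(\delta,\fF)_\disc$ is denoted by $Z_n^{\delta,\fF}(\sigma)_\disc$.
\end{definition}

Definitions \ref{def:strategy} and \ref{def:value} apply equally to $n-1$ rights, the waiting times $L\delta=(\delta_2,\dots,\delta_{n-1})$ and a right-continuous enlargement of $\fF$. The value of the rights that remain after a first exercise at $\tau\in\cS$ is
\begin{equation}\label{eq:R}
 R(\tau)=\E\Bigl(Z_{n-1}^{L\delta,\fF^{\tau+\delta_1}}(\tau+\delta_1)\Bigm|\cF_\tau\Bigr).
\end{equation}
Constant times give the process $\overline Z_{n-1}^{\delta}=(R(t))_{t\ge0}$ of \cite{CIJ}, and $R(\infty)=(n-1)Y(\infty)$. Note that \eqref{eq:R} defines $R(\tau)$ separately for each $\tau$, and not by inserting $\tau$ into this process.

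\section{Proof of the reduction principle}\label{sec:reduction}

Write $G(\pi)=Y(\tau_2)+\dots+Y(\tau_n)$ for the reward of a continuation. We have $G(\pi+c)\to G(\pi)$ as $c\downarrow0$, because $Y$ is right-continuous and infinite components do not move. By \eqref{eq:int} this convergence is dominated. We begin by removing the enlarged filtration from \eqref{eq:R}.

\begin{lemma}\label{lem:exchange}
For $\tau\in\cS$ and every $\sigma$-algebra $\cB\subseteq\cF_\tau$,
\[
 \E\bigl(R(\tau)\mid\cB\bigr)=\esssup_{\pi\in\cC(\tau)}\E\bigl(G(\pi)\mid\cB\bigr).
\]
\end{lemma}

\begin{proof}
Let $\rho=\tau+\delta_1$ and $X_\pi=\E(G(\pi)\mid\cF^\rho_\rho)$. By Definition \ref{def:strategy} we have $\cC(\tau)=\cS^{n-1}_\rho(L\delta,\fF^\rho)$, so $R(\tau)=\E(\esssup_{\pi\in\cC(\tau)}X_\pi\mid\cF_\tau)$. Lemma \ref{lem:ops}(ii) with $A=\{X_\pi\ge X_{\pi'}\}$ shows that the family $(X_\pi)$ is closed under pairwise maxima. Now apply (B) and the tower property.
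\end{proof}

\begin{lemma}\label{lem:modification}
The process $\overline Z_{n-1}^{\delta}$ is a non-negative supermartingale and has a right-continuous modification $\Zr$. If we put $\Zr(\infty)=R(\infty)$, then $\Zr(\tau)=R(\tau)$ a.s.\ for every $\tau\in\cS$ with countable range.
\end{lemma}

\begin{proof}
Each $R(t)$ is non-negative, and integrable by \eqref{eq:int}. For $s\le t\le\infty$, Lemma \ref{lem:ops}(i) gives $\cC(t)\subseteq\cC(s)$, so $\E(R(t)\mid\cF_s)\le R(s)$ by Lemma \ref{lem:exchange}. For $\pi\in\cC(t)$ and $c>0$ the same two lemmas give
\[
 \E\,G(\pi+c)\le\E\,R(t+c)\le\E\,R(t).
\]
Let $c\downarrow0$ and then take the supremum over $\pi$. The left side becomes $\E\,R(t)$, so $t\mapsto\E\,R(t)$ is right-continuous, and (C) yields the modification.

Next let $\tau,\tau'\in\cS$ and $A=\{\tau=\tau'\}$. This event lies in $\cF_\tau\cap\cF_{\tau'}$, and conditional expectations given $\cF_\tau$ and $\cF_{\tau'}$ agree on it. For $\pi\in\cC(\tau)$ let $\pi_A$ be equal to $\pi$ on $A$ and to $(\infty,\dots,\infty)$ on $A^c$. Then $\pi_A\in\cC(\tau)$ by Lemma \ref{lem:ops}(ii), and so $\pi_A\in\cC(\tau')$ by Lemma \ref{lem:ops}(i) with $c=0$. By Lemma \ref{lem:exchange},
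\[
 \E\bigl(G(\pi)\mid\cF_\tau\bigr)=\E\bigl(G(\pi_A)\mid\cF_{\tau'}\bigr)\le R(\tau')\qquad\text{on }A.
\]
Hence $R(\tau)\le R(\tau')$ on $A$, with equality by symmetry. If $\tau$ has countable range, let $\tau'$ run through the constants in this range.
\end{proof}

We can now prove \cite[Theorem 3.5]{CIJ}. There, the identity for the unrestricted value $Z_n^{\delta,\fF}(\sigma)$ is stated under the additional assumption that $\delta_1,\dots,\delta_{n-1}$ are $\fF$-stopping times.

\begin{theorem}\label{thm:main}
Under the assumptions of Section \ref{sec:model}, $Y_n=Y+\Zr$ is a right-continuous $\fF$-adapted process, and for every $\sigma\in\cS$
\[
 Z_n^{\delta,\fF}(\sigma)=Z_n^{\delta,\fF}(\sigma)_\disc
 =\esssup_{\tau\in\cS_\sigma}\E\bigl(Y_n(\tau)\mid\cF_\sigma\bigr)\qquad\text{a.s.}
\]
\end{theorem}

\begin{proof}
By Lemma \ref{lem:modification}, $Y_n$ is adapted, right-continuous and non-negative. Call the right-hand side $V$. For $\tau\in\cS_\sigma$ and $k\in\mathbb N$ let $\tau^k=\lceil k\tau\rceil/k$, with $\tau^k=\infty$ on $\{\tau=\infty\}$. Then $\tau^k\in\cS_\sigma$ has countable range and $\tau\le\tau^k\le\tau+1/k$. Lemmas \ref{lem:modification} and \ref{lem:exchange} give
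\begin{equation}\label{eq:grid}
 \E\bigl(Y_n(\tau^k)\mid\cF_\sigma\bigr)
 =\esssup_{\pi\in\cC(\tau^k)}\E\bigl(Y(\tau^k)+G(\pi)\mid\cF_\sigma\bigr).
\end{equation}
By Fatou's lemma and \eqref{eq:grid},
\[
 \E\bigl(Y_n(\tau)\mid\cF_\sigma\bigr)
 \le\liminf_{k\to\infty}\E\bigl(Y_n(\tau^k)\mid\cF_\sigma\bigr)
 \le Z_n^{\delta,\fF}(\sigma)_\disc .
\]
If $\pi\in\cC(\tau)$, then $\pi+1/k\in\cC(\tau^k)$ by Lemma \ref{lem:ops}(i). By dominated convergence and \eqref{eq:grid},
\[
 \E\bigl(Y(\tau)+G(\pi)\mid\cF_\sigma\bigr)
 =\lim_{k\to\infty}\E\bigl(Y(\tau^k)+G(\pi+1/k)\mid\cF_\sigma\bigr)\le V.
\]
Taking essential suprema over $\tau$ and $\pi$, we get
\[
 Z_n^{\delta,\fF}(\sigma)\le V\le Z_n^{\delta,\fF}(\sigma)_\disc\le Z_n^{\delta,\fF}(\sigma).\qedhere
\]
\end{proof}

The case $n=1$, where $Y_1=Y$, is covered by the same proof with $\pi$ empty and $G=0$.

\begin{remark}
Our terminal value $Y_n(\infty)=nY(\infty)$ agrees with the convention used for $Y$. Indeed, for $m\in\mathbb N$ and $t\ge m$, Lemma \ref{lem:exchange} gives
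\[
 (n-1)\,\E\bigl(Y(\infty)\mid\cF_t\bigr)\le\Zr(t)
 \le(n-1)\,\E\Bigl(\sup_{u\ge m}Y(u)\Bigm|\cF_t\Bigr).
\]
Take right-continuous versions of the two martingales, and let first $t\to\infty$ and then $m\to\infty$. Martingale convergence yields $\Zr(t)\to(n-1)Y(\infty)$, so $Y_n(\infty)=\limsup_{t\to\infty}Y_n(t)$ a.s.
\end{remark}

The same rounding extends \cite[Corollary 3.6]{CIJ} to waiting times that are not $\fF$-stopping times.

\begin{corollary}
Under the assumptions of Section \ref{sec:model}, $\Zr(\tau)=R(\tau)$ a.s.\ for every $\tau\in\cS$.
\end{corollary}

\begin{proof}
With $\tau^k$ as above we have $\Zr(\tau^k)=R(\tau^k)$ and $\cC(\tau^k)\subseteq\cC(\tau)$. Fatou's lemma and Lemma \ref{lem:exchange} give
\[
 \Zr(\tau)\le\liminf_{k\to\infty}\E\bigl(R(\tau^k)\mid\cF_\tau\bigr)\le R(\tau).
\]
By the proof of Lemma \ref{lem:modification}, $\Zr$ is a right-continuous supermartingale on $[0,\infty]$. So the supermartingale inequality extends to arbitrary stopping times \cite[Theorem 1.3.22]{KS}, and for $\pi\in\cC(\tau)$
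\[
 \Zr(\tau)\ge\E\bigl(R(\tau^k)\mid\cF_\tau\bigr)\ge\E\bigl(G(\pi+1/k)\mid\cF_\tau\bigr).
\]
Letting $k\to\infty$ and taking the essential supremum over $\pi$ gives $\Zr(\tau)\ge R(\tau)$.
\end{proof}

\end{document}
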